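# A Short Proof of Stochastic Gradient Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Bottou (1991) concerns the iteration

$$w_{t+1}=w_t-\epsilon_t H_t$$

where $H_t$ is an unbiased estimate of the gradient of a smooth, possibly nonconvex cost $C$. It asserts that, with probability 1, the cost converges and its gradient tends to zero. The first claim follows from a standard supermartingale argument. The second is usually obtained from a further martingale convergence argument, together with either third derivatives or a study of the excursions of the gradient. We replace all this by the telescoping inequality

$$|\nabla C(w_m)|^3\le 3L\sum_{t\ge m}|\nabla C(w_t)|^2\,|w_{t+1}-w_t|$$

where $L$ is a Lipschitz constant of $\nabla C$. One expectation shows that the right side is the tail of a convergent series.

**Résumé**

Nous donnons une preuve courte du théorème de Bottou sur la convergence presque sûre du gradient stochastique pour un coût non convexe. Le cube de la norme du gradient est majoré par le reste d'une série, dont un calcul d'espérance établit la convergence. Une seule surmartingale intervient, et les dérivées troisièmes sont inutiles.

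**Keywords:** Stochastic gradient, Nonconvex cost, Almost sure convergence, Supermartingale

**Topic:** Theory

## 1 Introduction

The main result of (Bottou, 1991a), its theorem 2, says that stochastic gradient descent drives the gradient of a nonconvex cost to zero. Neither the weights nor the noise are assumed bounded.

The usual proofs all begin alike. The cost is nearly a supermartingale, so it converges and $\sum\epsilon_t|\nabla C(w_t)|^2$ is finite. The gradient therefore tends to zero *along a subsequence*. The difficulty is to pass to the whole sequence.

One method repeats the stochastic argument for $|\nabla C(w_t)|^2$. This needs a second Taylor expansion, which involves third derivatives, and a second quasi-martingale. It is presented under related hypotheses in (Bottou, 1998). The 1991 paper defers its proofs to a thesis (Bottou, 1991b), which we have not consulted.

Another method rules out repeated excursions of the gradient between two levels (Bertsekas and Tsitsiklis, 2000). Its simplest form known to us is that of (Orabona, 2020): one proves that the accumulated noise is a convergent martingale, and then applies a deterministic lemma about excursions. Arguments of this family cover Bottou's noise condition without third derivatives (Liu and Yuan, 2022; Li and Milzarek, 2022; Louzi, 2024).

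We keep the common beginning and finish with one expectation and one tangent line inequality. The contribution is this proof; the statement is known. The only convergence theorem we quote is Doob's, and the proof uses it once.

Section 2 fixes the notation and recalls the supermartingale argument. Section 3 illustrates the hypotheses. Section 4 proves both theorems of (Bottou, 1991a), traces the origin of the ideas, and gives an extension.

## 2 Stochastic Gradient

### 2.1 Framework

Let $C:\mathbb R^d\to\mathbb R$ be a differentiable cost, typically the mean $E(J(z,w))$ of a loss over examples $z$. Given a starting point $w_1$ and a deterministic sequence of learning rates $\epsilon_t\ge0$, the algorithm is

$$w_{t+1}=w_t-\epsilon_tH_t \tag{1}$$

We write $E_t$ for the expectation conditional on the past $\mathcal F_t=\sigma(H_1,\dots,H_{t-1})$, which determines $w_t$.

In (Bottou, 1991a), $H_t=H(w_t)$, where the random function $H$ is drawn afresh at each iteration. Hypotheses made there on $E(H(w))$ and $E(|H(w)|^2)$ for all $w$ thus give the same hypotheses on $E_t(H_t)$ and $E_t(|H_t|^2)$. We use this conditional form. A random starting point, independent of the draws, is handled by conditioning on it.

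### 2.2 One supermartingale

Doob's theorem states that *a nonnegative supermartingale converges to a finite limit with probability 1* (Williams, 1991, chapter 11). The following consequence is classical (Gladyshev, 1965; Robbins and Siegmund, 1971).

**Lemma 1** *Let $U_t,D_t\ge0$ be $\mathcal F_t$-measurable, with $U_1$ constant. Let $\beta_t\ge0$ be constants with $\sum\beta_t<\infty$, and suppose that*

$$E_t(U_{t+1})\le(1+\beta_t)U_t-D_t$$

*Then $U_t$ converges to a finite limit with probability 1, and $E(\sum D_t)<\infty$.*

*Proof.* The products $\pi_t=\prod_{s<t}(1+\beta_s)$ increase to a finite limit $\pi_\infty$. The variables $V_t=U_t/\pi_t\ge0$ satisfy

$$E_t(V_{t+1})+D_t/\pi_\infty\le V_t$$

By Doob's theorem $V_t$ converges, and hence so does $U_t$. Taking expectations and summing gives $E(\sum D_t)\le\pi_\infty U_1$. ∎

## 3 Examples

Take patterns with $|x|\le R$, classes $y=\pm1$, and the loss $J=\ell(y\,w^Tx)$. The choice $\ell(s)=(1-s)^2$ gives the Adaline, and $\ell(s)=\max(0,1-s)^2$ gives the squared hinge loss.

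In both cases $\ell'$ is 2-Lipschitz and $(\ell')^2=4\ell$. The cost is therefore nonnegative, its gradient is $2R^2$-Lipschitz, and $H=\nabla_wJ$ satisfies $E(|H(w)|^2)\le4R^2C(w)$. Theorem 2 below applies to both. The first example shows why the noise should be allowed to grow with the cost. In the second, the cost need not be twice differentiable.

## 4 Convergence

### 4.1 Sufficient Conditions

#### 4.1.1 Convex case

Bottou's first theorem follows directly from lemma 1. The argument is Gladyshev's. We include it for completeness, and it is not used later.

**Theorem 1** *Suppose that a point $w^*$ satisfies*

$$\forall\delta>0,\quad\inf_{|w-w^*|>\delta}(w-w^*)\cdot\nabla C(w)>0$$

*and that, for some constants $A,B$,*

$$\begin{array}{rl}
i)&E_t(H_t)=\nabla C(w_t)\\
ii)&\sum\epsilon_t=\infty,\quad\sum\epsilon_t^2<\infty\\
iii)&E_t(|H_t|^2)\le A+B|w_t-w^*|^2
\end{array}$$

*Then $w_t\to w^*$ with probability 1.*

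*Proof.* Put $U_t=1+|w_t-w^*|^2$ and $D_t=2\epsilon_t(w_t-w^*)\cdot\nabla C(w_t)\ge0$. Expanding the square shows that lemma 1 applies with $\beta_t=(|A|+|B|)\epsilon_t^2$. With probability 1, then, $|w_t-w^*|$ converges and $\sum D_t<\infty$. A positive limit would eventually give $D_t\ge c\,\epsilon_t$ for some $c>0$, contradicting *ii)*. ∎

#### 4.1.2 General case

Bottou's main theorem assumes that $C$ has bounded second and third derivatives. The bound on the second derivatives makes $\nabla C$ Lipschitz, so the following statement contains his.

**Theorem 2** *Suppose that $\nabla C$ is $L$-Lipschitz and that, for some constants $A,B,C_{\min}$,*

$$\begin{array}{rl}
i)&E_t(H_t)=\nabla C(w_t)\\
ii)&\sum\epsilon_t=\infty,\quad\sum\epsilon_t^2<\infty\\
iii)&E_t(|H_t|^2)\le A+BC(w_t)\\
iv)&\forall w,\ C(w)\ge C_{\min}
\end{array}$$

*Then, with probability 1, $C(w_t)$ has a finite limit and $\nabla C(w_t)\to0$.*

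*Proof.* Put $g_t=|\nabla C(w_t)|$ and $U_t=1+C(w_t)-C_{\min}\ge1$. With $K=1+|A+BC_{\min}|+|B|$, assertion *iii)* gives $E_t(|H_t|^2)\le KU_t$.

*Step 1: the cost converges.* Integrating the gradient along a segment gives $C(w+u)\le C(w)+u\cdot\nabla C(w)+\frac L2|u|^2$. Taking $w=w_t$, $u=-\epsilon_tH_t$ and using *i)*, we get

$$E_t(U_{t+1})\le\left(1+\tfrac12LK\epsilon_t^2\right)U_t-\epsilon_tg_t^2$$

By lemma 1, $U_t$ and hence $C(w_t)$ converge with probability 1, and

$$E\Big(\sum_t\epsilon_tg_t^2\Big)<\infty \tag{2}$$

Since $\sum\epsilon_t=\infty$, it follows that $\liminf g_t=0$ with probability 1.

*Step 2: one expectation.* Both $g_t$ and $U_t$ are $\mathcal F_t$-measurable, and $E_t(|H_t|)\le\sqrt{KU_t}\le KU_t$. Therefore

$$E\Big(\sum_t\epsilon_tg_t^2\,\frac{|H_t|}{U_t}\Big)\le K\,E\Big(\sum_t\epsilon_tg_t^2\Big)<\infty$$

The sequence $U_t$ converges, and is thus bounded, on almost every trajectory. Hence

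$$\sum_t\epsilon_tg_t^2|H_t|<\infty\quad\text{with probability 1} \tag{3}$$

*Step 3: the cubes telescope.* The function $x^3$ lies above its tangents on $[0,\infty)$, and $g_t-g_{t+1}\le L|w_{t+1}-w_t|=L\epsilon_t|H_t|$. Therefore

$$g_t^3-g_{t+1}^3\ \le\ 3g_t^2(g_t-g_{t+1})\ \le\ 3L\,\epsilon_tg_t^2|H_t| \tag{4}$$

Fix a trajectory on which $\liminf g_t=0$ and (3) holds. Sum (4) over $m\le t<n$, and let $n\to\infty$ along a subsequence where $g_n\to0$. This leaves

$$g_m^3\ \le\ 3L\sum_{t\ge m}\epsilon_tg_t^2|H_t| \tag{5}$$

By (3), the right side tends to 0 as $m\to\infty$. ∎

Bottou's corollary follows at once: if, for each $\delta>0$, $|\nabla C|$ is bounded away from zero outside the $\delta$-neighborhood of the critical set, then the distance from $w_t$ to that set tends to zero.

### 4.2 Link with Barbălat's Lemma

The cube comes from continuous time. A square integrable function $f$ with a bounded derivative tends to zero (Tao, 1997), as one sees by noting that $(f^3)'=3f^2f'$ is integrable. Differentiating a power of $f$ is a known device for such variants of Barbălat's lemma (Farkas and Wegner, 2016, lemma 6).

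There is also a known discrete analogue (Alber, Iusem and Solodov, 1998; Mairal, 2013). It requires increments bounded by a constant times $\epsilon_t$, and it has been applied to individual trajectories when the stochastic gradients are bounded (Li and Orabona, 2019). For unbounded stochastic gradients, first moment bounds on the steps and an excursion argument have been used to show that $E(g_t)\to0$ (Lei, Hu, Li and Tang, 2020).

Under assertion *iii)*, the sequence $|H_t|$ may be unbounded on almost every trajectory. Orabona's proof overcomes this by showing that the noise cancels over long stretches of time. Two observations make that unnecessary.

- The weight $g_t^2$ is known before $H_t$ is drawn. The learning rate in (2) can thus be replaced by the actual length of the step, which gives (3).

- It suffices to bound how far $g_t^3$ can *fall*, because a large gradient must later come back near zero. In that direction the Taylor remainder has a favorable sign. Inequality (4) therefore has no error term, however long the step.

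The table lists what each proof still requires after the common step 1.

| Proof | Further probability | Further analysis |
|---|---|---|
| Bottou (1998) | Convergence of a second quasi-martingale | Expansion of $g_t^2$, with third derivatives |
| Orabona (2020); Li and Milzarek (2022) | Splitting $H_t$ into mean and noise; an $L^2$ bound and convergence for the noise martingale | A lemma excluding excursions between two levels |
| This paper | The expectation in step 2 | Summing (4) |

### 4.3 Variations

Steps 2 and 3 make no further use of unbiasedness or of $\sum\epsilon_t^2<\infty$, and they need only a first moment of $H_t$. The proof therefore extends to biased updates, rougher costs, and noise of infinite variance.

**Theorem 3** *Let $0<\alpha\le1$ and $\kappa>0$. Suppose that $|\nabla C(v)-\nabla C(w)|\le L|v-w|^\alpha$ for all $v,w$, and that, for some constants $A,B,C_{\min}$,*

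$$\begin{array}{rl}
i)&\nabla C(w_t)\cdot E_t(H_t)\ge\kappa|\nabla C(w_t)|^2\\
ii)&\sum\epsilon_t=\infty,\quad\sum\epsilon_t^{1+\alpha}<\infty\\
iii)&E_t(|H_t|^{1+\alpha})\le A+BC(w_t)\\
iv)&\forall w,\ C(w)\ge C_{\min}
\end{array}$$

*Then the conclusions of theorem 2 hold.*

*Proof.* Keep the notation $g_t,U_t,K$. We now have $C(w+u)\le C(w)+u\cdot\nabla C(w)+L|u|^{1+\alpha}$. Lemma 1 applies with $\beta_t=LK\epsilon_t^{1+\alpha}$ and $D_t=\kappa\epsilon_tg_t^2$, and gives the conclusions of step 1. Step 2 is unchanged, since $E_t(|H_t|)\le(KU_t)^{1/(1+\alpha)}\le KU_t$.

For step 3, use the usual Lipschitz regularization

$$\varphi(w)=\inf_v\big(|\nabla C(v)|+|w-v|\big)$$

This function is 1-Lipschitz, and $0\le\varphi\le|\nabla C|$. Applied to $\varphi(w_t)$, step 3 gives $\varphi(w_m)^3\le3\sum_{t\ge m}\epsilon_tg_t^2|H_t|\to0$. Finally, taking nearly optimal points $v$ in the infimum shows that $|\nabla C|\le\varphi+L\varphi^\alpha$. Hence $g_m\to0$. ∎

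The closest statement we know is theorem 1.5 of (Louzi, 2024). It is proved by an excursion argument, and it assumes a second moment in *iii)* as well as a bound $|E_t(H_t)|\le c\,|\nabla C(w_t)|$.

## 5 Conclusion

Bottou's theorem needs only the supermartingale that makes the cost converge. Once that is in hand, the cube of the gradient norm is bounded by the tail of a convergent series. The proof uses no third derivative, no second martingale, and no analysis of excursions.
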